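# Flow Matching with Minibatch Optimal Transport: Sample Complexity and the Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2026) bound the Wasserstein error of flow matching trained on $N$ stored noise–data–time triples. Their rate is the same for every coupling of noise and data, yet in their simulations minibatch optimal transport (OT) outperforms independent pairing. We determine how far this coupling can improve the sample complexity. Consider targets on $\mathbb R^d$ with densities of integer smoothness $\beta>d\ge2$, and OT batches of size $B$. Least squares over any class of at most $\exp(N^{\beta/(2\beta+d)})$ velocity fields, followed by any sampler, has worst-case Wasserstein error at least
$$
(NB^{1/d})^{-\frac{\beta+1}{2\beta+d+1}}+N^{-\frac{\beta+1}{2\beta+d}},
$$
up to a logarithm. The bound holds for a larger family of estimators, which we call convex rules, and within that family it is attained for every $B$. The second term is the unrestricted minimax rate. We show that plain least-squares flow matching reaches it once $B\ge N^{d/(2\beta+d)}$. Up to logarithms, this batch size is therefore necessary and sufficient for statistical optimality. The lower bound treats the exact random assignment and needs no regularity theory for its velocity field.

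## 1 Introduction

Flow matching fits a velocity field by regression and generates samples by integrating it (Lipman et al., 2023; Liu et al., 2023). A training example consists of a noise point, a data point and a time. The regression input lies on the segment joining the two points, and the label is their difference. The user decides which noise point goes with which data point. A popular choice is to solve an OT problem within each minibatch (Pooladian et al., 2023; Tong et al., 2024).

Gaur et al. (2026) study training on a stored dataset with one uniform time per pair. For a prescribed network class with small enough approximation error, they obtain Wasserstein error $O(\epsilon)$ from $\widetilde O(\epsilon^{-4})$ triples. They allow any coupling and stress that it may change the difficulty of learning. In their planar experiment, minibatch OT lowers the empirical $W_2$ error from $1.156$ to $0.978$. Their exponent does not register this choice, which leaves a quantitative question:

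> *By how much can minibatch OT reduce the number of samples that flow matching needs, and how large must the batches be?*

A heuristic suggests the answer. Apart from a term common to all fields, the squared loss is affine in the label. It can therefore locate a data point finely only through the input. Under minibatch OT, an input at time $t$ determines its data point to within about $(1-t)B^{-1/d}$. Only a fraction $B^{1/d}/K$ of the triples should then be useful for learning details of size $1/K$.

A proof faces two obstacles. The minimizer over a nonlinear class is far from affine in the labels, and the law of a pair in a random optimal assignment is not explicit. Our contributions are as follows.

- **A lower bound for every batch size.** The bound is independent of the architecture, loss weights, penalty and sampler, subject to a limit on the size of the class.
- **A matching estimator.** A two-stage rule covered by the lower bound attains it up to logarithms, so the gain $B^{1/d}$ is exact.
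- **The critical batch size.** Ordinary least-squares flow matching attains the minimax rate when $B\ge N^{d/(2\beta+d)}$. Within the size limit, it misses that rate by a power of $N$ when $B$ is polynomially smaller.
- **An inequality for convex partitions.** Conditioning independent points on one of $e^H$ convex cells tilts their laws by affine functions, up to a total error $O(H)$ that does not grow with the number of points.

### 1.1 Related Work

Sahoo et al. (2026) improve the fixed-class rate to $\widetilde O(\epsilon^{-2})$, with an additive approximation error. They also prove an $\Omega(\epsilon^{-2})$ lower bound for velocity estimation using a location family.

The closest rates are those of Gao and Jiao (2026). For the independent coupling, smooth densities on a cube and $k$ passes with fresh noise and uniform times, they prove the upper bound $(Nk)^{-(\beta+1)/(2\beta+d+1)}+N^{-(\beta+1)/(2\beta+d)}$, up to logarithms. Their lower bound is the second term, the minimax rate of Niles-Weed and Berthet (2022). Our rate, on a different target class, has $B^{1/d}$ in place of $k$, and we bound both terms from below. Oko et al. (2023) and Huang et al. (2026) also study finitely many noise and time draws under independent noise.

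For minibatch OT, Pooladian et al. (2023) relate the coupling to gradient variance and prove straightness as $B\to\infty$. Zhang et al. (2025) report that very large batches help in practice. We know of no earlier result that determines how the sample-complexity exponent depends on $B$.

Several ingredients are borrowed. Kornilov et al. (2024) showed that, for straight gradient flows, the time-integrated loss is the semi-dual OT objective under any coupling. Hütter and Rigollet (2021) established minimax rates for the semi-dual estimator, and our hard targets follow their construction. The reduction to a score bound is a van Trees argument, in the spirit of the bounds for quantized data of Barnes et al. (2020). The auxiliary level in Appendix B is that of slice sampling (Neal, 2003).

## 2 Preliminaries and Problem Formulation

**Source and target distributions.** The source is the standard Gaussian $\gamma$ on $\mathbb R^d$. We use the same symbol for its density. We observe independent samples $G_1,\dots,G_N\sim\gamma$ and $Y_1,\dots,Y_N\sim\pi$, where $\pi$ is unknown.

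**Minibatch coupling.** Let $B$ divide $N$, and split the indices into consecutive batches of size $B$. Within each batch, let $\tau$ be the almost surely unique permutation minimizing $\sum_i|Y_i-G_{\tau(i)}|^2$. Set $X_{0,i}=G_{\tau(i)}$. The case $B=1$ is the protocol of Gaur et al. with the independent coupling.

**Empirical flow-matching objective.** Draw independent times $t_i\sim\mathrm{Uniform}[0,1]$, and put
$$
V_i=Y_i-X_{0,i},\qquad X_i=X_{0,i}+t_iV_i,\qquad
\widehat L_N(u)=\frac1N\sum_{i=1}^N|u(X_i,t_i)-V_i|^2 .
$$
We call $(X_i,t_i)$ the *inputs* and $V_i$ the *labels*.

**Problem statement.** We seek the smallest worst-case Wasserstein error obtainable by fitting this objective, as a function of $N$ and $B$. Lower bounds are stated for $W_1$ and upper bounds for $W_2\ge W_1$.

## 3 Our Approach

### 3.1 Assumptions

Fix integers $\beta>d\ge2$, and write $\alpha=\beta+1$ and $Q=[0,1]^d$. Positive constants $c,C$ depend only on $d$ and $\beta$, and $N$ is large in terms of these.

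**Assumption 3.1 (Smooth targets).** Let $\Psi$ be the set of $\psi\in C^{\beta+2}(\mathbb R^d)$ that vanish outside $Q$ and whose partial derivatives of order at most $\beta+2$ are bounded by $1/(2d)$. Put $\Phi_t^\psi=\mathrm{id}+t\nabla\psi$. The target is $\pi_\psi=(\Phi_1^\psi)_\#\gamma$ for some $\psi\in\Psi$.

Since $\|\nabla^2\psi\|_{\rm op}\le1/2$, each $\Phi_t^\psi$ is a diffeomorphism. It fixes every point outside $Q$ and maps $Q$ onto itself. The targets have $C^\beta$ densities and Gaussian tails.

**Definition 3.2 (Convex rule).** Let $\widehat\pi$ be a measurable estimator based on the triples and an independent random seed. It is a *convex rule of size $H$* if, for every value of the inputs and seed, the label space $\mathbb R^{Nd}$ has a partition into at most $e^H$ convex Borel sets on each of which $\widehat\pi$ is constant.

Least squares over a finite class $\mathcal U$, with ties broken in a fixed order, is a convex rule of size $\log|\mathcal U|$. Indeed, $\widehat L_N(u)-\widehat L_N(u')$ is affine in the labels, so the labels that select $u$ form an intersection of open and closed half-spaces. This remains true with weights and penalties that depend on the inputs. The map from the selected field to $\widehat\pi$ is arbitrary.

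### 3.2 Straight Velocity Class

For $\psi\in\Psi$, define $w^\psi(\Phi_t^\psi(z),t)=\nabla\psi(z)$. This field is $1$-Lipschitz in space, its flow is $\Phi^\psi_t$, and its terminal law is $\pi_\psi$. Coupling two flows through their starting point gives
$$
W_2(\pi_\psi,\pi_{\psi'})\le \mathsf d(\psi,\psi'):=\|\nabla\psi-\nabla\psi'\|_{L^2(\gamma)}\le1. \tag{1}
$$
Bounded subsets of $C^\alpha(Q)$ have sup-norm entropy $O(r^{-d/\alpha})$ at scale $r$ (Kolmogorov and Tikhomirov, 1959). Hence $\Psi$ has an $r$-dense subset for $\mathsf d$ of log-cardinality at most $Cr^{-d/\alpha}$.

### 3.3 Hard Targets

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ and an integer $K$. Divide $Q$ into $m=K^d$ cubes $Q_j=(j+Q)/K$, and set
$$
\chi_j(x)=\chi(Kx-j),\qquad a=c_0K^{-\beta},\qquad
\psi_\theta=aK^{-2}\sum_j\theta_j\chi_j,\quad\theta\in[-1,1]^m .
$$
The derivatives of $\psi_\theta$ of order $k$ are $O(aK^{k-2})$, so $\psi_\theta\in\Psi$ when $c_0$ is small. The density of $\pi_{\psi_\theta}$ satisfies
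$$
\log p_\theta(y)=\log\gamma(z)-\log\det(I+\nabla^2\psi_\theta(z)),\qquad y=\Phi_1^{\psi_\theta}(z).
$$
The map $\Phi_1^{\psi_\theta}$ preserves each $Q_j$ and depends there only on $\theta_j$. The formula gives $\log(p_\theta/\gamma)=O(a)$, $\nabla^2\log p_\theta=-I+O(aK^2)$ and $\partial_{\theta_j}\log p_\theta=O(a)$. Thus, for small $c_0$,
$$
p_\theta\text{ is log-concave},\qquad p_\theta\le2\gamma,\qquad
s_j:=\partial_{\theta_j}\log p_\theta\ \text{ satisfies }\ |s_j|\le Ca\mathbf 1_{Q_j}. \tag{2}
$$
The score of the dataset is the vector $S$ with coordinates $S_j=\sum_is_j(Y_i)$.

### 3.4 Summary of the Proof Strategy

For the lower bound, we hide one label in each batch and reveal everything else. The values of a hidden label that keep the assignment optimal form a convex set. Comparing assignments of sizes $B$ and $B-1$ shows that its volume is typically at least of order $1/B$. A convex rule mainly detects the affine part of the score on this set. That part is small when the set crosses many cubes $Q_j$.

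For the upper bound, we split the loss of a straight field into its time average and the error from sampling one time. The pairing does not affect differences of time averages. It does control the sampling error, through residuals whose sum of squares the OT assignment minimizes.

## 4 Theoretical Results

Define
$$
R=(NB^{1/d})^{-\frac{\alpha}{2\beta+d+1}}+N^{-\frac{\alpha}{2\beta+d}},
\qquad
r=\Big(\frac{\log^2N}{N}\Big)^{\frac{\alpha}{2\beta+d}}+\Big(\frac{\log^3N}{NB^{2/d}}\Big)^{\frac{\alpha}{2\beta+d+2}} .
$$

**Theorem 4.1 (Sample complexity under minibatch OT).** Under Assumption 3.1, the following hold for every divisor $B$ of $N$.

1. Every convex rule of size $H\le N^{\beta/(2\beta+d)}$ satisfies
$$\sup_{\psi\in\Psi}\mathbb E\,W_1(\widehat\pi,\pi_\psi)\ge \frac{cR}{\log N} .$$
For an arbitrary estimator, the supremum is at least $cN^{-\alpha/(2\beta+d)}$.

2. Let $\Psi_0\subseteq\Psi$ be $r$-dense for $\mathsf d$. Let $\widehat\psi\in\Psi_0$ be any estimator, with optimization error $\eta=\widehat L_N(w^{\widehat\psi})-\inf_{\psi\in\Psi_0}\widehat L_N(w^\psi)$. For every true potential $\psi^\star\in\Psi$,
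$$\mathbb E\,W_2^2(\pi_{\widehat\psi},\pi_{\psi^\star})\le\mathbb E\,\mathsf d(\widehat\psi,\psi^\star)^2\le C(r^2+\mathbb E\eta).$$
One can choose $\Psi_0$ with $\log|\Psi_0|\le CN^{d/(2\beta+d)}$.

3. If $B\le N/2$, there is a convex rule of size $CN^{d/(2\beta+d)}\log N$ with
$$\sup_{\psi\in\Psi}\mathbb E\,W_2^2(\widehat\pi,\pi_\psi)\le CR^2\log N .$$

Since $\beta>d$, the sizes in parts 2 and 3 are within the limit of part 1. Part 2 covers the remaining case $B=N$. So $R$ is the optimal rate for convex rules within this limit, up to logarithms, at every batch size.

**Remark 4.2 (Critical batch size).** Put $B_\star=N^{d/(2\beta+d)}$. If $B\ge B_\star$, then $r\le2N^{-\alpha/(2\beta+d)}\log^{3/2}N$. Unweighted, unpenalized least squares followed by its exact flow is then minimax up to logarithms. If $B\le B_\star N^{-\delta}$, then $R$ exceeds the minimax rate by a factor of at least $N^{\delta\alpha/(d(2\beta+d+1))}$. The threshold $B_\star$ is the number of coefficients needed to describe the target to minimax accuracy.

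**Remark 4.3 (Sample-complexity consequence).** Up to logarithms, solving $R\asymp\epsilon$ gives
$$
N\asymp\epsilon^{-\frac{2\beta+d}{\beta+1}}\max\big\{1,\ \epsilon^{-\frac1{\beta+1}}B^{-1/d}\big\}.
$$
Approximation error is included in this rate. In the plane, $\widetilde O(\epsilon^{-2})$ samples suffice exactly when $B$ is at least of order $\epsilon^{-2/(\beta+1)}$, again up to logarithms.

**Remark 4.4 (Neural classes and finite optimization).** Take a network class with parameter set $\Theta\subset\mathbb R^P$. Suppose that $N^A$ bounds both the diameter of $\Theta$ and the parameter-Lipschitz constant of the loss for endpoints of norm at most $N$. For $b\ge1$, least squares over an $N^{-A-b}$-net is a convex rule of size $O((A+b)P\log N)$. Its optimization error over $\Theta$ is at most $N^{-b}$ outside an event of exponentially small probability.

The error decomposition of Gaur et al. uses the optimizer only through this error. Whenever the net meets the size limit, part 1 constrains every guarantee of that form, for any polynomial optimization budget. It makes no claim about a particular stochastic-gradient trajectory.

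**Remark 4.5 (The size limit).** Some limit is necessary, because rounding every label is a convex rule of size $O(N\log N)$ that stores the dataset. The limit is well above the sizes at which existing fixed-class bounds could compete. The statistical term $\sqrt{P/N}$ of Sahoo et al. is below $R$ only if $P\le CN^{(d-1)/(2\beta+d+1)}$.

Three lemmas carry the proof.

**Lemma 4.6 (Convex partitions).** Let $Y_1,\dots,Y_n$ be independent, with $Y_i$ having the uniform law $\nu_i$ on a convex body in $\mathbb R^d$. Let $\Pi_i$ be the orthogonal projection of $L^2(\nu_i)$ onto the affine functions. Partition $\mathbb R^{nd}$ into at most $e^H$ convex Borel sets, and let $\mathcal C$ be the cell containing $(Y_1,\dots,Y_n)$. Let $F_i^{\mathcal C}$ be the $\nu_i$-density of $Y_i$ given that cell. Then $\|\Pi_ih\|_{L^\infty(\nu_i)}\le C\|h\|_{L^1(\nu_i)}$ for all $h$, and
$$
\sum_{i=1}^n\mathbb E\,\big\|F_i^{\mathcal C}-\Pi_iF_i^{\mathcal C}\big\|_{L^1(\nu_i)}\le CH .
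$$

**Lemma 4.7 (Information retained under minibatch OT).** Suppose $B\le K^d\le N$, and let the target be $\pi_{\psi_\theta}$. If $\phi\in[-1,1]^m$ is a function of the output of a convex rule of size $H$, then
$$
\mathbb E_\theta\langle\phi,S\rangle\le Ca\Big(\sqrt{mNB^{1/d}/K}\,\log N+BH\Big).
$$
The constant does not depend on $c_0$.

**Lemma 4.8 (Empirical loss of straight fields).** Let the target be $\pi_{\psi^\star}$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi^2\le Cr^2$ such that every $\psi\in\Psi$, with $\varepsilon=\mathsf d(\psi,\psi^\star)$, satisfies
$$
\tfrac49\varepsilon^2-\Xi\max(\varepsilon,r)\le\widehat L_N(w^\psi)-\widehat L_N(w^{\psi^\star})\le4\varepsilon^2+\Xi\max(\varepsilon,r).
$$

The lemmas are proved in Appendices A–C.

*Proof sketch of Theorem 4.1.* An estimator with error much smaller than $a/K$ recovers $\theta$, and so has correlation of order $m$ with the score. Lemma 4.7 excludes this when $K^{2\beta+d+1}\approx NB^{1/d}\log^2N$. Part 2 follows from Lemma 4.8 by comparing $\widehat\psi$ with a point of $\Psi_0$ near $\psi^\star$. Part 3 uses this fit as a pilot, then estimates each Fourier coefficient from a time window suited to its frequency. Appendix D gives the full proof.

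## 5 Conclusion

With one uniform time per pair, minibatch OT acts like multiplying the sample size by $B^{1/d}$ in the slower term of the rate. The gain stops at the minimax rate. This happens when a batch holds about as many points as the target has resolvable coefficients.

Three questions remain. Below $B_\star$, our matching estimator has two stages, and the best rate of plain least squares lies between $R$ and $r$. The straight class is nonparametric, and we give no efficient optimizer for it. Finally, the sharp threshold uses $\beta>d$ because of the factor $B$ multiplying $H$ in Lemma 4.7. Reducing that factor would extend the result to rougher targets.

## A Proof of Lemma 4.6

Fix $i$ and drop it from the notation. The statement is affine invariant, so assume that $Y$ has mean zero and identity covariance. Its support $A$ then contains the unit ball and lies in the ball of radius $d+1$ (Kannan et al., 1995, Theorem 4.1). The formula
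$$\Pi h(y)=\mathbb Eh(Y)+\langle\mathbb E[h(Y)Y],y\rangle$$
proves the first claim. It follows that $\|F-\Pi F\|_1\le C\inf_\ell\|F-\ell\|_1$, where $\ell$ ranges over affine functions.

For a cell of positive probability, define
$$F^{\mathcal C}(y)=\mathbb P(\mathcal C\mid Y=y)/\mathbb P(\mathcal C)$$
at every $y\in A$ by integrating out the other variables. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F^{\mathcal C}$ is log-concave. The cells are disjoint, so
$$
\mathbb E\,F^{\mathcal C}(0)\le1. \tag{3}
$$
Write $F=F^{\mathcal C}$ and $\delta=\|F-1\|_1$. We claim that
$$
\inf_\ell\|F-\ell\|_1\le F(0)-1+C\delta^2. \tag{4}
$$
Let $\delta_0>0$ be a small constant. If $\delta>\delta_0$, then $\ell=0$ proves (4) with $C=2/\delta_0^2$. Assume from now on that $\delta\le\delta_0$.

The origin is interior to the convex set $\{F>0\}$. Otherwise $F$ would vanish on half of the unit ball, forcing $\delta\ge c$. Hence $\log F$ has a supergradient $\lambda$ at the origin, and $F(y)\le F(0)e^{\langle\lambda,y\rangle}$ on $A$.

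Next, log-concavity gives $F(y/2)\ge\sqrt{F(0)F(y)}$. The law of $Y/2$ has $\nu$-density at most $2^d$, so $\mathbb EF(Y/2)\le1+2^d\delta$. Also $\mathbb E\sqrt{F(Y)}\ge\mathbb E\min(F(Y),1)\ge1-\delta$. Therefore $F(0)\le1+C\delta$.

The set $\{|y|\le1,\ \langle\lambda,y\rangle\le-|\lambda|/2\}$ has probability at least $c$. On it, $F\le(1+C\delta)e^{-|\lambda|/2}$. Thus $1-(1+C\delta)e^{-|\lambda|/2}\le\delta/c$, which gives $|\lambda|\le C\delta$.

Take $\ell(y)=F(0)(1+\langle\lambda,y\rangle)$. Then $F\le\ell+C\delta^2$ on $A$, and
$$
\|F-\ell\|_1=\int(\ell-F)\,d\nu+2\int(F-\ell)_+\,d\nu\le F(0)-1+C\delta^2 .
$$
This proves (4).

Average (4) over the cells. By (3) and Pinsker's inequality,
$$\mathbb E\|F^{\mathcal C}-\Pi F^{\mathcal C}\|_1\le C\,\mathbb E\delta^2\le C\,I(Y_i;\mathcal C),$$
where $I$ is mutual information. Independence gives $\sum_iI(Y_i;\mathcal C)\le I(Y_1,\dots,Y_n;\mathcal C)\le H$. ∎

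## B Proof of Lemma 4.7

**Step 1: the law of a batch.** Call a list of pairs $(x_l,y_l)$ *optimal* if $\sum_l\langle x_l,y_l-y_{\tau(l)}\rangle\ge0$ for every permutation $\tau$. This says that the listed pairing minimizes the quadratic cost. Since the noise points are exchangeable, the matched pairs in a batch have joint density
$$
B!\,\mathbf 1\{\text{optimal}\}\prod_{l=1}^B\gamma(x_l)p_\theta(y_l). \tag{5}
$$
Deleting a pair from an optimal list leaves an optimal list.

**Step 2: a convex body for each label.** For an index $i$, put
$$\omega_i(v)=\gamma(X_i-t_iv)\,p_\theta(X_i+(1-t_i)v).$$
Using fresh randomness, draw $U_i$ uniformly from $[0,\omega_i(V_i)]$. Let $A_i$ be the set of $v$ such that $\omega_i(v)\ge U_i$ and the batch remains optimal when pair $i$ is replaced by $(X_i-t_iv,\ X_i+(1-t_i)v)$.

This set is compact and convex. Indeed, $\omega_i$ is log-concave by (2) and tends to zero at infinity. A constraint with $\tau(i)=i$ does not involve $v$. In every other constraint, the only nonaffine term is $-t_i(1-t_i)|v|^2$, which is concave.

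For fixed $t_i$, the change of variables $(X_{0,i},Y_i)\mapsto(X_i,V_i)$ has Jacobian one. By (5), given the times, the joint density of $(X_i,V_i,U_i)$ and the other pairs is
$$
B\,q(\text{other pairs})\,\mathbf 1\{v\in A_i\}.
$$
Here $q$ is the probability density (5) for batch size $B-1$. Consequently, $V_i$ is uniform on $A_i$ given the other variables. Integrating first over $v$ and then over the level gives
$$
\mathbb E\Big[\frac1{\operatorname{vol}A_i}\,\Big|\,t_i=t\Big]\le B\int\sup_v\gamma(x-tv)\,p_\theta(x+(1-t)v)\,dx\le CB. \tag{6}
$$
For the last step, $x$ is a convex combination of the two endpoints, so the supremum is at most $Ce^{-|x|^2/2}$ by (2).

**Step 3: localization.** Tile $\mathbb R^d$ by cubes of side $B^{-1/d}$, and let $D_i$ be the tile containing $Y_i$. If $D_i$ is also revealed, $Y_i$ is uniform on the convex body
$$A_i'=(X_i+(1-t_i)A_i)\cap D_i .$$
Let $\nu_i$ be this uniform law and $\Pi_i$ its affine projection.

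The marginal of $\nu_i$ along a diameter of $A_i'$ has density at most $d/\operatorname{diam}A_i'$. To see this, note that $A_i'$ contains the two cones joining any perpendicular section to the ends of the diameter. Therefore
$$\max_j\nu_i(Q_j)\le\min\{1,\ C/(K\operatorname{diam}A_i')\}.$$

Every point of a convex body starts a segment in the body of length at least half the diameter. Also $\operatorname{diam}A_i\ge(\operatorname{vol}A_i)^{1/d}$. Hence
$$
\operatorname{diam}A_i'\ge\min\big\{\tfrac12(1-t_i)(\operatorname{vol}A_i)^{1/d},\ \operatorname{dist}(Y_i,\partial D_i)\big\}.
$$
By (6) and Jensen's inequality, $\mathbb E[(\operatorname{vol}A_i)^{-1/d}\mid t_i]\le CB^{1/d}$. By (2), $\mathbb P(\operatorname{dist}(Y_i,\partial D_i)\le x)\le CxB^{1/d}$. Treating the two terms of the minimum separately gives
$$
\mathbb E\max_j\nu_i(Q_j)\le2\int_0^1\min\Big\{1,\frac{CB^{1/d}}{Kx}\Big\}\,dx\le\frac{CB^{1/d}\log N}{K}. \tag{7}
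$$

**Step 4: the affine part of the score.** Put $b_{ij}=(\Pi_is_j)(Y_i)$. Projection preserves the mean, so $\mathbb Eb_{ij}=\mathbb Es_j(Y_i)=0$. Variables from different batches are independent. By (2) and Lemma 4.6, $|b_{ij}|\le Ca\,\nu_i(Q_j)$. It follows that
$$\sum_jb_{ij}^2\le Ca^2\max_j\nu_i(Q_j).$$

Within one batch, let $n_j$ count the indices $i$ for which $D_i$ meets $Q_j$. Only these indices can have $b_{ij}\ne0$. Since $K\ge B^{1/d}$, the variable $n_j$ is binomial with mean at most $C$. Thus $\mathbb Ee^{n_j}\le C$, and $\max_jn_j\le10\log N$ except with probability $CN^{-9}$. Cauchy–Schwarz and (7) now give
$$
\mathbb E\sum_j\Big(\sum_{i\in\text{batch}}b_{ij}\Big)^2\le Ca^2B\,\frac{B^{1/d}\log^2N}{K}+Ca^2B^2N^{-9}.
$$
The first term absorbs the second. Summing over the batches and using $|\phi|^2\le m$, we obtain
$$
\mathbb E\sum_j\phi_j\sum_{i=1}^Nb_{ij}\le Ca\sqrt{mNB^{1/d}/K}\,\log N. \tag{8}
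$$

**Step 5: the remainder.** Fix $k\le B$, and let $J_k$ contain the $k$th index of each batch. Condition on the seed, all inputs, the labels outside $J_k$, and $(U_i,D_i)_{i\in J_k}$. The variables $(Y_i)_{i\in J_k}$ are then independent with laws $\nu_i$.

Each $Y_i$ is an invertible affine function of $V_i$, and sections of convex sets are convex. The rule therefore partitions the range of $(Y_i)_{i\in J_k}$ into at most $e^H$ convex cells.

On a cell $\mathcal C$, the function $h=\sum_j\phi_js_j$ is fixed and bounded by $Ca$. The conditional mean of $h(Y_i)-\Pi_ih(Y_i)$ on that cell is
$$
\int F_i^{\mathcal C}(h-\Pi_ih)\,d\nu_i=\int(F_i^{\mathcal C}-\Pi_iF_i^{\mathcal C})\,h\,d\nu_i .
$$
By Lemma 4.6, these terms have expected sum at most $CaH$ over $i\in J_k$. Summing over $k$ gives
$$\mathbb E\sum_{i,j}\phi_j\big(s_j(Y_i)-b_{ij}\big)\le CaBH.$$
Adding (8) completes the proof. ∎

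## C Proof of Lemma 4.8

We use Lemmas E.1 and E.2, together with the norms defined in Appendix E. Write $Y_i=\Phi_1^{\psi^\star}(Z_i)$, so that the $Z_i$ are independent standard Gaussians. Put
$$
g=\psi-\psi^\star,\qquad f(z,t)=(w^\psi-w^{\psi^\star})(\Phi_t^{\psi^\star}(z),t),\qquad\varrho=B^{-1/d}\log N .
$$

**Step 1: residuals.** Let $e_i(t)=w^{\psi^\star}(X_{0,i}+tV_i,t)-V_i$. By (14), the sum of $\int_0^1|e_i|^2dt$ over a batch equals the transport cost plus terms that do not depend on the pairing. The OT pairing therefore minimizes this sum.

If $Y_i$ is paired with $G_l$, then (15) bounds its residual by
$$2|\Phi_1^{\psi^\star}(G_l)-\Phi_1^{\psi^\star}(Z_i)|\le3|G_l-Z_i|.$$
The empirical law $\gamma_B$ of $B$ Gaussian points satisfies $\mathbb EW_2^2(\gamma_B,\gamma)\le CB^{-2/d}\log^2(2B)$. This is due to Ledoux (2017) for $d=2$ and to Ledoux and Zhu (2021) for $d\ge3$. Comparing with the best pairing of the $G_l$ and $Z_i$ gives, for each batch,
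$$
\mathbb E\,\frac1B\sum_{i\in\text{batch}}\int_0^1|e_i(t)|^2dt\le C\varrho^2. \tag{9}
$$

**Step 2: decomposition.** Apply Lemma E.1 to the segment from $z$ to $\Phi_1^{\psi^\star}(z)$, on which $w^{\psi^\star}$ has zero loss. This gives
$$
\begin{gathered}
\tfrac23|\nabla g(z)|\le|f(z,t)|\le2|\nabla g(z)|,\\
\int_0^1|f(z,t)|^2dt=2g(z)-2(h^\psi-h^{\psi^\star})(\Phi_1^{\psi^\star}(z),1).
\end{gathered} \tag{10}
$$
Let $z_i(t)=(\Phi_t^{\psi^\star})^{-1}(X_{0,i}+tV_i)$. The loss difference at time $t$ on segment $i$ is
$$\Delta_i(t)=|f(z_i(t),t)|^2+2\langle f(z_i(t),t),e_i(t)\rangle .$$
We evaluate $\int_0^1\Delta_i\,dt$ with (14) and (10), and use that the $X_{0,i}$ are a permutation of the $G_i$. The result is
$$
\begin{aligned}
\widehat L_N(w^\psi)-\widehat L_N(w^{\psi^\star})
={}&\frac1N\sum_i\int_0^1|f(Z_i,t)|^2dt+\frac2N\sum_i\big(g(G_i)-g(Z_i)\big)\\
&+\frac1N\sum_i\Big(\Delta_i(t_i)-\int_0^1\Delta_i\,dt\Big).
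\end{aligned} \tag{11}
$$
By (10), the first term has mean in $[\frac49\varepsilon^2,4\varepsilon^2]$. The other two have mean zero.

**Step 3: regularity.** Put $x=\max(\varepsilon,r)\in[1/N,1]$. By the inverse function theorem, $f(\cdot,t)$ is bounded in $C^\alpha$, uniformly in $t$, $\psi$ and $\psi^\star$. It vanishes outside $Q$. Differentiating the identity $f=\nabla\psi(z-tf)-\nabla\psi^\star(z)$ gives $\partial_tf=Mf$, where
$$M=-\big(I+t\nabla^2\psi(z-tf)\big)^{-1}\nabla^2\psi(z-tf).$$
The matrix $M(\cdot,t)$ is bounded in $C^\beta$ and vanishes outside $Q$.

We have $\|f(\cdot,t)\|_{(0)}\le Cx$ and $\|f(\cdot,t)\|_{(\alpha)}\le C$. Poincaré's inequality gives $\|g\|_{(1)}\le Cx$, and $\|g\|_{(\alpha+1)}\le C$. We interpolate, apply (16), and use $x^{-1/\log N}\le e$, obtaining
$$
[\![g]\!]\le Cx^{1-\frac{d-2}{2\alpha}},\qquad
[\![f]\!]\le Cx^{1-\frac d{2\alpha}},\qquad
[\![\,|f|^2]\!]\le C\sqrt{\log N}\,x^{2-\frac d\alpha}.
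$$
Since $2\beta\ge d$, the last exponent is at least the first.

**Step 4: fluctuations.** Apply Lemma E.2 to the first two sums in (11), with weights $c_i=1$. Apply it to the third sum conditionally on all pairs, since the times remain independent under this conditioning. There the weights are $1$ for $|f|^2$, and the coordinates of $e_i(t_i)$ for the coordinates of $f$.

Using (9), we find that (11) differs from its mean by at most
$$
\Xi_1x^{1-\frac{d-2}{2\alpha}}+\Xi_2x^{1-\frac d{2\alpha}},\qquad
\mathbb E\Xi_1^2\le\frac{C\log^2N}{N},\quad\mathbb E\Xi_2^2\le\frac{C\varrho^2\log N}{N}.
$$
The variables $\Xi_1,\Xi_2$ do not depend on $\psi$. Since $x\ge r$, the deviation is at most $\Xi x$, where
$$\Xi=\Xi_1r^{-(d-2)/(2\alpha)}+\Xi_2r^{-d/(2\alpha)}.$$
The definition of $r$ gives $\mathbb E\Xi^2\le Cr^2$. ∎

## D Additional Details for Theorem 4.1

**Proof of part 1.** Put $\kappa_j=aK^{-2}\int|\nabla\chi_j|^2d\gamma\asymp a/m$. Taylor's formula gives
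$$\int\chi_j\,d(\pi_{\psi_\theta}-\gamma)=\kappa_j(\theta_j+O(a)).$$
Let $\widehat\theta_j$ be $\kappa_j^{-1}\int\chi_j\,d(\widehat\pi-\gamma)$, clipped to $[-1,1]$. Every signed sum $\sum_j\pm\chi_j$ is $CK$-Lipschitz, so
$$
\sum_j|\widehat\theta_j-\theta_j|\le Cam+\frac{CmK}{a}\,W_1(\widehat\pi,\pi_{\psi_\theta}). \tag{12}
$$

Let $\theta$ be uniform on $[-1,1]^m$. The estimator is a fixed function of the $Y_i$ and of independent variables whose law does not involve $\theta$. Hence $\partial_{\theta_j}\mathbb E_\theta\widehat\theta_j=\mathbb E_\theta[\widehat\theta_jS_j]$. Integration by parts in $\theta_j$ yields
$$
\mathbb E\langle\theta,\widehat\theta\rangle=\mathbb E\langle\phi,S\rangle,\qquad\phi_j=\tfrac12(1-\theta_j^2)\widehat\theta_j .
$$
Suppose that this quantity is at most $m/6$. Then
$$\mathbb E\sum_j|\widehat\theta_j-\theta_j|\ge\mathbb E\langle\theta,\theta-\widehat\theta\rangle\ge m/3-m/6=m/6.$$
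For small $c_0$, (12) then implies
$$
\sup_{\psi\in\Psi}\mathbb EW_1(\widehat\pi,\pi_\psi)\ge cK^{-\alpha}. \tag{13}
$$
We verify the supposition for two choices of $K$.

First take $K=\lceil N^{1/(2\beta+d)}\rceil$. By (2), $\mathbb E_\theta|S|^2\le Ca^2N$. Every estimator therefore has $\mathbb E\langle\phi,S\rangle\le Ca\sqrt{mN}\le Cc_0m$. For small $c_0$, this proves the unrestricted bound. It also proves the bound for convex rules when $B\ge B_\star$, since then $R\le2N^{-\alpha/(2\beta+d)}$.

Now let $B<B_\star$, and take $K=\lceil(NB^{1/d}\log^2N)^{1/(2\beta+d+1)}\rceil$. Then $B\le K^d\le N$, and
$$
K^{\beta+d}\ge N^{\frac{\beta+d}{2\beta+d}}\,(B/B_\star)^{\frac{\beta+d}{d(2\beta+d+1)}}\ge N^{\frac{\beta+d}{2\beta+d}}\,\frac B{B_\star}\ge BH .
$$
Both terms in Lemma 4.7 are thus at most $Cc_0m$. So (13) holds for small $c_0$, and here $K^{-\alpha}\ge cR/\log N$. ∎

**Proof of part 2.** Choose $\psi^\circ\in\Psi_0$ within distance $r$ of $\psi^\star$. Then $\widehat L_N(w^{\widehat\psi})\le\widehat L_N(w^{\psi^\circ})+\eta$. Apply Lemma 4.8 to both potentials, and write $\varepsilon=\mathsf d(\widehat\psi,\psi^\star)$. We get
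$$\tfrac49\varepsilon^2\le\eta+4r^2+\Xi r+\Xi\max(\varepsilon,r).$$
Hence $\varepsilon^2\le C(\eta+r^2+\Xi^2)$. Take expectations and use (1). The bound on $|\Psi_0|$ follows from Section 3.2. ∎

**Proof of part 3.** Split the batches into two groups, each with at least $N/3$ triples.

*Pilot.* On the first group, compute the least-squares fit $\psi_0$ over the finite class of part 2. Recall that $\varrho=B^{-1/d}\log N$, so $\log^2N/N\le\varrho^d$. If $\varrho\le1$, then
$$r\le\varrho^{d\alpha/(2\beta+d)}+\varrho^{(d+2)\alpha/(2\alpha+d)}\le2\varrho.$$
If $\varrho>1$, we use $\mathsf d\le1$. In both cases, $\mathbb E\,\mathsf d(\psi_0,\psi^\star)^2\le C\varrho^2$.

The noise points of the second group are independent of the pilot. By (9) and (15), the average of $|V_i-\nabla\psi_0(X_{0,i})|^2$ over that group therefore has expectation at most $C\varrho^2$.

*Fourier estimates.* Let $z_0(x,t)=(\Phi_t^{\psi_0})^{-1}(x)$, and let $\mu_\psi$ be the image of $\pi_\psi$ under $z_0(\cdot,1)$. For $\xi\in\mathbb Z^d$, put
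$$
c_\xi(\psi)=\int e^{2\pi\mathrm i\xi\cdot z}\,d\mu_\psi(z),\qquad n_\xi=1+\varrho|\xi|,\qquad\varphi_\xi(x,t)=t^{n_\xi}e^{2\pi\mathrm i\xi\cdot z_0(x,t)} .
$$
Let $\widetilde c_\xi$ be the average of $(\partial_t+V_i\cdot\nabla)\varphi_\xi(X_i,t_i)$ over the second group.

Each summand is the derivative of $\varphi_\xi$ along segment $i$. Its mean over $t_i$ is therefore $e^{2\pi\mathrm i\xi\cdot z_0(Y_i,1)}$. Given the pilot, these means are independent, bounded by one, and have expectation $c_\xi(\psi^\star)$.

Along the segment, $z_0$ has derivative $(I+t\nabla^2\psi_0(z_0))^{-1}(V_i-w^{\psi_0})$. By (15), its norm is at most $4|V_i-\nabla\psi_0(X_{0,i})|$. The second moment of a summand over $t_i$ is thus at most
$$Cn_\xi+C|\xi|^2\,|V_i-\nabla\psi_0(X_{0,i})|^2/n_\xi.$$
Consequently,
$$
\mathbb E|\widetilde c_\xi-c_\xi(\psi^\star)|^2\le C(1+\varrho|\xi|)/N .
$$

*The rule.* Set $K=\min\{N^{1/(2\beta+d)},(NB^{1/d})^{1/(2\beta+d+1)}\}$. For $0<|\xi|\le K$, clip the real and imaginary parts of $\widetilde c_\xi$ to $[-1,1]$ and round them down to multiples of $1/N$. Call the result $\bar c_\xi$. As a function of $(\psi_0,\bar c)$, choose $\widehat\psi\in\Psi$ that minimizes
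$$\sum_{0<|\xi|\le K}|\xi|^{-2}|c_\xi(\psi)-\bar c_\xi|^2$$
to within $1/N$. Output $\pi_{\widehat\psi}$.

On each convex cell of the pilot, every $\widetilde c_\xi$ is affine in the labels. The level sets of $(\psi_0,\bar c)$ are therefore convex. The rule has size at most $CN^{d/(2\beta+d)}\log N$.

*Its error.* The density of $\mu_{\widehat\psi}-\mu_{\psi^\star}$ vanishes outside $Q$ and is bounded in $C^\beta$. Frequencies $|\xi|>K$ thus contribute at most $CK^{-2\alpha}$ to
$$D^2:=\sum_{\xi\ne0}|\xi|^{-2}|c_\xi(\widehat\psi)-c_\xi(\psi^\star)|^2.$$
For the other frequencies, we use the triangle inequality and the choice of $\widehat\psi$. This gives
$$
\mathbb ED^2\le CK^{-2\alpha}+C\,\frac{K^{d-2}\log N+\varrho K^{d-1}}{N}\le CK^{-2\alpha}\log N .
$$

It remains to show that $\varepsilon:=\mathsf d(\widehat\psi,\psi^\star)\le CD$. Let $k=(h^{\widehat\psi}-h^{\psi^\star})(\cdot,1)$. Integrate (10) against $\gamma$, do the same with the two potentials exchanged, and add. We obtain
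$$
\tfrac49\varepsilon^2\le\int k\,d(\pi_{\widehat\psi}-\pi_{\psi^\star})=\int k\circ\Phi_1^{\psi_0}\,d(\mu_{\widehat\psi}-\mu_{\psi^\star}).
$$
The function $k\circ\Phi_1^{\psi_0}$ vanishes outside $Q$. Since $(\nabla k)\circ\Phi_1^{\psi^\star}=f(\cdot,1)$, its gradient has $L^2(Q)$ norm at most $C\varepsilon$ by (10). Parseval's identity bounds the last integral by $C\varepsilon D$. The result follows from (1) and $K^{-\alpha}\le R$. ∎

## E Supplementary Lemmas

For $\psi\in\Psi$, define $h^\psi(\Phi_t^\psi(z),t)=\psi(z)+\frac t2|\nabla\psi(z)|^2$. Identity (14) below is the one used by Kornilov et al. (2024).

**Lemma E.1 (Straight fields along a segment).** We have $\nabla h^\psi=w^\psi$. For all $x,v\in\mathbb R^d$,
$$
\int_0^1|w^\psi(x+tv,t)-v|^2dt=|v|^2+2\psi(x)-2h^\psi(x+v,1). \tag{14}
$$
For each $t\in[0,1]$,
$$
\tfrac23|\nabla\psi(x)-v|\le|w^\psi(x+tv,t)-v|\le2|\nabla\psi(x)-v|. \tag{15}
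$$

*Proof.* Differentiating the definition gives $\nabla h^\psi=w^\psi$ and $\partial_th^\psi=-\frac12|w^\psi|^2$. Hence
$$\tfrac d{dt}h^\psi(x+tv,t)=\tfrac12\big(|v|^2-|w^\psi-v|^2\big),$$
which integrates to (14). The vector $e=w^\psi(x+tv,t)-v$ satisfies $e=\nabla\psi(x-te)-v$. Therefore $|e-(\nabla\psi(x)-v)|\le|e|/2$, which gives (15). ∎

We regard continuous functions that vanish outside $Q$ as functions on the torus $\mathbb R^d/\mathbb Z^d$. Set
$$
\|g\|_{(s)}^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^s|\widehat g(\xi)|^2,\qquad
\sigma=\frac d2+\frac1{\log N},\qquad
\Lambda=\sum_\xi(1+|\xi|^2)^{-\sigma}\le C\log N .
$$
For a function of $(z,t)$, put $[\![g]\!]=\sup_t\max\{\|g(\cdot,t)\|_{(\sigma)},\|\partial_tg(\cdot,t)\|_{(\sigma)}\}$. We use two standard product bounds:
$$
\|Mg\|_{(\sigma)}\le C\|M\|_{C^\beta}\|g\|_{(\sigma)},\qquad
\|g_1g_2\|_{(\sigma)}\le C\sqrt\Lambda\,\|g_1\|_{(\sigma)}\|g_2\|_{(\sigma)}. \tag{16}
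$$
The first follows by interpolation between orders $0$ and $\beta$. The second follows from Young's convolution inequality and $\sum_\xi|\widehat g(\xi)|\le\sqrt\Lambda\|g\|_{(\sigma)}$.

**Lemma E.2 (Uniform fluctuations).** Let $(\zeta_i,t_i,c_i)_{i\le N}$ be independent random elements of $\mathbb R^d\times[0,1]\times\mathbb R$, with square-integrable weights $c_i$. There is a random variable $\Xi'$ with $\mathbb E\Xi'^2\le4\Lambda N^{-2}\sum_i\mathbb Ec_i^2$ such that
$$
\Big|\frac1N\sum_i\big(c_ig(\zeta_i,t_i)-\mathbb E[c_ig(\zeta_i,t_i)]\big)\Big|\le\Xi'\,[\![g]\!]
$$
for every $C^1$ function $g$ that vanishes for $z\notin Q$.

*Proof.* For $u\in[0,1]$, let $M_u(\xi)$ be the centered average of $c_i\mathbf 1\{\zeta_i\in Q,\ t_i\ge u\}e^{2\pi\mathrm i\xi\cdot\zeta_i}$. Put $\Gamma_u^2=\sum_\xi(1+|\xi|^2)^{-\sigma}|M_u(\xi)|^2$. Independence gives $\mathbb E\Gamma_u^2\le\Lambda N^{-2}\sum_i\mathbb Ec_i^2$. Write
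$$g(z,t)=g(z,0)+\int_0^1\mathbf 1\{t\ge u\}\,\partial_tg(z,u)\,du .$$
Expand in Fourier series and apply Cauchy–Schwarz. The claim holds with $\Xi'=\Gamma_0+\int_0^1\Gamma_u\,du$. ∎
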